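# Topology Inference with Delay Differences: A Short Proof for the Möbius Inference Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Möbius Inference Algorithm (MIA) of Smith, Jafarpour, Swami, and Bullo recovers a network's routing matrix from the cumulants of its end-to-end delays, whatever routes the monitor paths take. Its original analysis computes these cumulants and then inverts a system of equations on the lattice of path sets. We give a shorter proof, which consists of one chain-rule identity applied to two polynomials. It needs no inversion theorem, decomposition of link sets, or induction. The proof also shows that each alternating sum formed by MIA is a single joint cumulant of path delays and their differences.

## I. Introduction

An operator who wants to locate a failure or avoid a congested link needs to know which paths use which links. When routers will not report this information, it must be inferred from measurements at the edge of the network. Smith, Jafarpour, Swami, and Bullo [1] showed that this is possible for arbitrary routes: under mild assumptions, the order-$n$ cumulants of $n$ path delays determine the routing matrix. This paper simplifies the proof of their main result, [1, Theorem 1].

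*Literature Review:* The closest work is [1] itself, whose proof uses three lemmas. The first expresses a cumulant of path delays as a sum over the links common to a set of paths. The second partitions those links by the exact set of paths that use them, and appeals to the Möbius inversion formula. The third reads off the routing matrix. That paper also sketches a version based on inclusion-exclusion. Both versions have a probabilistic step followed by a separate combinatorial one, and we know of no other proof. Related work by Lin et al. [2] infers link weights under general routing from emulated multicast probes.

Our ingredients are classical. Chen, Cao, and Bu [3] study identifiability by factoring the characteristic function of the path delays over links. Lev-Ari, Ephraim, and Mark [4] use the corresponding formula for cumulants when the routing matrix is known. Lemma 2 below is this standard formula written for polynomials. Removing unwanted terms from a sum of functions of linear forms, by differencing or differentiating, is familiar from the Darmois–Skitovich theorem [5] and the theory of ridge functions [6], [7]. Expanding a product of indicators is also the usual way to prove inclusion-exclusion [8], and our polynomial (6) is a homogeneous version of that product.

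Differences of measurements have been used before as well. They appear in delay inference on trees [9], and for two paths our formula (7) contains the identity behind Grubbs's estimator of instrument variance [10].

*Contributions:* First, we remove the separate combinatorial step. By homogenizing with a path from the set under examination, we make the correctness of the inversion stage an instance of the same identity that justifies the estimation stage. Second, we find that the inversion stage computes one joint cumulant per path set, so its sums never have to be formed. We have not seen this formula for general routing matrices before.

*Organization:* Section II gives the model and assumptions. Section III states the algorithm and theorem, proves the theorem stage by stage, and works through an example. Section IV concludes.

## II. Modeling and Preliminaries

### A. Model

There are $n$ monitor paths, labeled by $[n]=\{1,\dots,n\}$, and $L$ is the set of the $m$ links that they use. (A link on no monitor path has no effect on the measurements and cannot be recovered.) The *routing matrix* $\mathbf R\in\{0,1\}^{n\times m}$ has $r_{p\ell}=1$ exactly when path $p$ uses link $\ell$. We write $\mathbf r_\ell$ for its $\ell$th column. The link delays $U_\ell$ are mutually independent, and the vector of path delays is
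$$\mathbf V=\mathbf R\mathbf U=\sum_{\ell\in L}U_\ell\,\mathbf r_\ell .$$

### B. Preliminaries and Notation

*Multi-Indices:* For $\alpha\in\mathbb Z_{\ge0}^n$, let $|\alpha|=\sum_p\alpha_p$, $\operatorname{supp}(\alpha)=\{p:\alpha_p>0\}$, and $\mathbf x^\alpha=\prod_{p\in\operatorname{supp}(\alpha)}x_p^{\alpha_p}$.

*Link Sets:* A *path set* is a nonempty subset $P\subseteq[n]$, and $\chi(P)\in\{0,1\}^n$ is its characteristic vector. We exclude the empty set because no multi-index of size $n$ has empty support, so MIA is undefined there. The *common* and *exact* link sets of $P$ are
$$C(P)=\{\ell: r_{p\ell}=1\text{ for all }p\in P\},\qquad E(P)=\{\ell:\mathbf r_\ell=\chi(P)\}.$$

### C. Cumulants

Let $K(\mathbf t)=\log \mathrm E[e^{\mathbf t\cdot\mathbf V}]$, $K_\ell(s)=\log \mathrm E[e^{sU_\ell}]$, and $\partial_p=\partial/\partial t_p$. Cumulants are the derivatives of these functions at the origin:
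$$\kappa_\alpha(\mathbf V)=\partial^\alpha K(\mathbf 0),\qquad \kappa_n(U_\ell)=K_\ell^{(n)}(0).$$
For any random variables $W_1,\dots,W_n$, we write $\kappa(W_1,\dots,W_n)$ for the cumulant with multi-index $(1,\dots,1)$.

As in [1], we take the generating functions to be finite near the origin. Finite $n$th moments would suffice: with characteristic functions in their place, every derivative of order $n$ below gains the same factor $(\sqrt{-1})^n$, and nothing else changes.

### D. Assumptions

The following assumptions are needed only for the last claim of the theorem.

**Assumption 1** (Distinct Links). The columns of $\mathbf R$ are distinct.

**Assumption 2** (Nonzero Cumulants). Every link satisfies $\kappa_n(U_\ell)\ne0$.

In [1], Assumption 2 is imposed at all orders $2,\dots,n$, which implies our version whenever $n\ge2$. For $n=1$ that range is empty, but the condition $\kappa_1(U_\ell)\neq0$ is still necessary, and the proof in [1] uses it.

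## III. Theoretical Foundations

The idea is to cancel unwanted links by subtraction. Suppose that we are looking for links used by exactly the paths in $P$, and fix a path $q\in P$. A link that appears in every delay $V_p$ with $p\in P$ must lie on $q$. It therefore drops out of the difference $V_q-V_{p'}$ precisely when it also lies on $p'$. So the links that appear in all of these delays, and in all the differences with $p'\notin P$, are the links of $E(P)$. A joint cumulant sees only the links that appear in all of its arguments.

We now state the algorithm and theorem of [1] and make this idea precise.

> **Algorithm 1** (MIA [1]).
>
> *Input:* the joint distribution of $\mathbf V$.
>
> 1. *Estimation.* For each path set $P$, choose any $\alpha$ with $\operatorname{supp}(\alpha)=P$ and $|\alpha|=n$, and set $f_n(P)\leftarrow\kappa_\alpha(\mathbf V)$.
> 2. *Inversion.* For each path set $P$, set
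> $$g_n(P)\leftarrow\sum_{Q\supseteq P}(-1)^{|Q|-|P|}f_n(Q).\tag{1}$$
> 3. *Reconstruction.* Start from a matrix $\hat{\mathbf R}$ with no columns. For each path set $P$ with $g_n(P)\ne0$, append the column $\chi(P)$. Return $\hat{\mathbf R}$.

We count each assignment or test in the pseudocode as one step, which is the sense in which the time bound of [1] holds. Section III-D examines the cost of (1) more closely.

**Theorem 1** (Analysis of MIA [1]). *Apply Algorithm 1 to $\mathbf V=\mathbf R\mathbf U$. Then:*

*(i) It halts in $O(2^n)$ steps, and its output is a matrix $\hat{\mathbf R}\in\{0,1\}^{n\times\hat m}$ for some $\hat m\ge0$.*

*(ii) For every path set $P$ and every permitted choice of $\alpha$,*
$$f_n(P)=\sum_{\ell\in C(P)}\kappa_n(U_\ell).\tag{2}$$

*(iii) For every path set $P$,*
$$g_n(P)=\sum_{\ell\in E(P)}\kappa_n(U_\ell).\tag{3}$$

*(iv) Each column of $\hat{\mathbf R}$ occurs in $\mathbf R$. If Assumptions 1 and 2 hold, the two matrices agree up to the order of their columns.*

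Statement (i) holds because each stage makes one pass through the $2^n-1$ path sets, and only 0–1 columns are appended. The next three subsections prove (ii), (iii), and (iv).

### A. Estimation Stage

**Lemma 2** (Evaluation at the Columns). *If $h(x_1,\dots,x_n)$ is a homogeneous polynomial of degree $n$, then*
$$h(\partial)K(\mathbf 0)=\sum_{\ell\in L}h(\mathbf r_\ell)\,\kappa_n(U_\ell).\tag{4}$$

*Proof.* By independence, near the origin,
$$K(\mathbf t)=\sum_{\ell\in L}K_\ell(\mathbf r_\ell\cdot\mathbf t).\tag{5}$$
On the $\ell$th summand, each $\partial_p$ differentiates $K_\ell$ once and contributes a factor $r_{p\ell}$. Hence $h(\partial)$ sends this summand to $h(\mathbf r_\ell)K_\ell^{(n)}(\mathbf r_\ell\cdot\mathbf t)$. Set $\mathbf t=\mathbf 0$. ∎

*Proof of (ii).* Take $h=\mathbf x^\alpha$. The left side of (4) is $f_n(P)$, and $h(\mathbf r_\ell)$ is $1$ for $\ell\in C(P)$ and $0$ otherwise. ∎

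### B. Inversion Stage

*Proof of (iii).* Fix $q\in P$ and take $h$ to be
$$h_P(\mathbf x)=\prod_{p\in P}x_p\prod_{p\notin P}(x_q-x_p)=\sum_{Q\supseteq P}(-1)^{|Q|-|P|}\,x_q^{\,n-|Q|}\prod_{p\in Q}x_p.\tag{6}$$
The monomial indexed by $Q$ has degree $n$ and support $Q$. Since $f_n(Q)$ does not depend on the choice of multi-index, the left side of (4) is $g_n(P)$.

Now evaluate the factored form at $\mathbf r_\ell$. The first product vanishes unless every path of $P$ uses $\ell$. In that case $r_{q\ell}=1$, so the second product is $1$ if no other path uses $\ell$ and $0$ otherwise. Thus the right side of (4) is $\sum_{\ell\in E(P)}\kappa_n(U_\ell)$. ∎

### C. Reconstruction Stage

*Proof of (iv).* If $g_n(P)\ne0$, then $E(P)$ is nonempty by (3), so $\chi(P)$ is a column of $\mathbf R$. Conversely, let $P$ be the set of paths that use a given link $\ell$. Under Assumptions 1 and 2, we have $E(P)=\{\ell\}$ and $g_n(P)=\kappa_n(U_\ell)\ne0$, so $\mathbf r_\ell$ is a column of $\hat{\mathbf R}$. Neither matrix repeats a column, so they agree up to order. ∎

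This completes the proof of Theorem 1.

### D. Inversion Without Summation

If the sums (1) are added up term by term, they contain $3^n-2^n$ terms in total. The bound in statement (i), here and in [1], is therefore not a count of those additions. The factorization (6) shows that they can be avoided.

**Corollary 3** (Cumulants of Differences). *Let $q\in P$. Put $W_p=V_p$ for $p\in P$, and $W_p=V_q-V_p$ for $p\notin P$. Then*
$$g_n(P)=\kappa(W_1,\dots,W_n).\tag{7}$$

*Proof.* Write $W_p=\mathbf a_p\cdot\mathbf V$. The cumulant generating function of $(W_1,\dots,W_n)$ is $K(\sum_p s_p\mathbf a_p)$. Differentiation in $s_p$ acts on $K$ as $\partial_p$ if $p\in P$, and as $\partial_q-\partial_p$ otherwise. The right side of (7) is therefore $h_P(\partial)K(\mathbf 0)=g_n(P)$. ∎

So an inversion step can be carried out in the same way as an estimation step, by evaluating one order-$n$ cumulant determined by the input distribution. In total, $2^n-1$ such evaluations and $2^n-1$ zero tests produce $\hat{\mathbf R}$. This uses cumulants of delay differences. If only the table of values $f_n$ is supplied, Yates's method [11] evaluates all the sums (1) in $O(n2^n)$ arithmetic operations, and we claim no better arithmetic bound in that setting.

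### E. Detailed Example

We revisit the three-path network of [1, Section III-D], in which
$$V_1=U_1+U_2,\qquad V_2=U_1+U_3,\qquad V_3=U_3 .$$
The link delays are exponential with rates $1$, $3/2$, and $2$, so their third cumulants are $2$, $16/27$, and $1/4$. The table lists the arguments of (7) for each path set, with $q=\min P$.

| $P$ | $W_1$ | $W_2$ | $W_3$ | Delay in all three | $g_3(P)$ |
|---|---|---|---|---|---|
| $\{1\}$ | $U_1+U_2$ | $U_2-U_3$ | $U_1+U_2-U_3$ | $U_2$ | $16/27$ |
| $\{2\}$ | $U_3-U_2$ | $U_1+U_3$ | $U_1$ | none | $0$ |
| $\{3\}$ | $U_3-U_1-U_2$ | $-U_1$ | $U_3$ | none | $0$ |
| $\{1,2\}$ | $U_1+U_2$ | $U_1+U_3$ | $U_1+U_2-U_3$ | $U_1$ | $2$ |
| $\{1,3\}$ | $U_1+U_2$ | $U_2-U_3$ | $U_3$ | none | $0$ |
| $\{2,3\}$ | $U_3-U_2$ | $U_1+U_3$ | $U_3$ | $U_3$ | $1/4$ |
| $\{1,2,3\}$ | $U_1+U_2$ | $U_1+U_3$ | $U_3$ | none | $0$ |

The last column matches the vector obtained in [1] by Möbius inversion. Its nonzero entries occur at $\{1\}$, $\{1,2\}$, and $\{2,3\}$, whose characteristic vectors are the three columns of $\mathbf R$.

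## IV. Conclusion

The correctness of MIA follows from differentiating (5). A monomial in the partial derivatives selects the links common to a path set, and the product (6) selects the links used by exactly that set. The alternating sum in the algorithm is this product multiplied out. Left in factored form, it is one cumulant of path delays and their differences.
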